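\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{open}[theorem]{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pay}{\operatorname{pay}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Bad}{\operatorname{Bad}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\msg}{\mathsf{msg}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\PH}{\mathrm{PH}}

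\begin{document}

\title{Do Lotteries Escape Cannibalization?\\
Constant-Factor Approximation of Correlation-Robust Revenue\\ Is PSPACE-Complete for a Unit-Demand Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $n$ items to one unit-demand buyer. She is given an explicit discrete distribution for the value of each item, and looks for a mechanism, possibly randomized, whose revenue is highest under the least favorable correlation. For an additive buyer, selling the items separately is optimal (Carroll, 2017). For a unit-demand buyer, the best item prices are NP-hard to approximate (Babaioff et al., 2020), but that result does not address lotteries. We prove that for every constant $\alpha>1$, approximating the optimal worst-case revenue over all mechanisms within a factor of $\alpha$ is PSPACE-complete. It follows that, unless PSPACE equals the polynomial hierarchy, mechanisms that receive one message from the buyer and are run by polynomial-size randomized circuits cannot guarantee any constant fraction of the optimum on all instances. The restriction to one message matters: a polynomial-time seller who may interact with a computationally unbounded buyer, and fine him for a failed proof, can guarantee a $1-\varepsilon$ fraction. Our reduction turns correlations into submartingales, and uses them to run an interactive proof that remains sound when the prover skips most of it.
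\end{abstract}

\section{Introduction}

Revenue-optimal mechanisms for selling several items are complicated, even when there is only one buyer. Two lines of work explain why a seller might nonetheless use a simple mechanism. The first relaxes optimality. When the values of a unit-demand buyer are independent, item prices earn a constant fraction of the optimal revenue \cite{CHK07,CMS15}. The second relaxes the seller's knowledge. Carroll \cite{Carroll17} considered a seller who knows only the marginal distribution of each value, and who judges a mechanism by its revenue under the worst correlation. He proved that for an additive buyer, selling each item separately is exactly optimal. Gravin and Lu \cite{GL18} extended this to a buyer with a budget, and asked whether the optimal mechanism for a unit-demand buyer is tractable.

Babaioff, Feldman, Gonczarowski, Lucier and Talgam-Cohen \cite{BFGLT20} studied this question for item prices. The obstacle that they identified is \emph{cannibalization}: the values can be correlated so that a cheap item draws away the buyers of an expensive one. They showed that it is NP-hard to find prices within a factor of $n^{1/2-\varepsilon}$ of the best prices.

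Gravin and Lu's question concerns all mechanisms, and there is a good reason to hope that lotteries change the answer. Optimizing over prices is a nonconvex problem, whereas optimizing over lotteries is a linear program, if an exponentially large one. For an explicitly listed joint distribution, allowing lotteries turns an inapproximable problem into one that is solvable in polynomial time \cite{BCKW10}. One could also hope to combine the two relaxations, and find some family of simple randomized mechanisms that guarantees a constant fraction of the optimal robust revenue.

We show that both hopes fail, under standard complexity assumptions. Write $R^*$ for the optimal worst-case revenue over all mechanisms. Our main result determines the complexity of approximating it within any constant.

\begin{theorem}[See Theorems \ref{thm:space} and \ref{thm:hard}]\label{thm:intro-main}
Fix any constant $\alpha>1$. Given $n$ explicit discrete marginals for a unit-demand buyer and a number $\tau>0$, it is $\PSPACE$-complete to distinguish $R^*\le\tau$ from $R^*\ge\alpha\tau$.
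\end{theorem}

The complexity class has an economic meaning. NP-hardness is consistent with a simple, approximately optimal mechanism that is merely hard to find or to evaluate. An optimal pricing, for example, is just a list of $n$ numbers. PSPACE-hardness lets us rule out the \emph{existence} of such a mechanism, under a very permissive notion of simplicity.

\begin{theorem}[See Theorem \ref{thm:succinct}]\label{thm:intro-succinct}
Assume that $\PSPACE$ differs from the polynomial hierarchy $\PH$. For every constant $\alpha\ge1$ and every polynomial size bound, there are instances in which no mechanism guarantees $R^*/\alpha$ if it receives a single message from the buyer and is run by a randomized circuit within that size bound.
\end{theorem}

The circuit may depend on the instance in an arbitrary way, and the buyer may need unlimited computation to choose his message. Theorem~\ref{thm:intro-succinct} thus covers item prices, polynomially long menus of lotteries, exponentially long menus generated by a short rule, and direct mechanisms that run in randomized polynomial time. The assumption of a single message cannot be dropped.

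\begin{proposition}[See Proposition \ref{prop:interactive}]
A seller who runs in time polynomial in the input length and $1/\varepsilon$ can guarantee $(1-\varepsilon)R^*$, if she may interact for polynomially many rounds with a computationally unbounded buyer and fine him when a proof that he offers is rejected.
\end{proposition}

The factor in Theorem~\ref{thm:intro-main} is an arbitrary constant, whereas the factor in \cite{BFGLT20} is polynomial in $n$. Our hard marginals, like theirs, are irregular and have exponentially spread values. Some heaviness of the tails is needed, since for marginals with a monotone hazard rate a single price is a constant approximation \cite{BFGLT20}. We leave the following question open.

\begin{open}
What is the best approximation factor, as a function of $n$, that single-message mechanisms with polynomial-size circuits can guarantee for all marginals? Is it polylogarithmic?
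\end{open}

\subsection{Comparison with Bayesian Mechanism Design}

With independent values, the hardness results of \cite{DDT14,CDOPSY15,LLW26} for randomized mechanisms concern exact optimality. Constant-factor approximation is easy in that model. For a unit-demand buyer, Jin and Lu \cite{JL26} obtain a factor of $3$ with item prices. Our input is the same list of marginals. Replacing independence by worst-case correlation therefore moves constant-factor approximation from polynomial time to PSPACE-completeness. For an additive buyer the same replacement makes the problem easier \cite{Carroll17}.

With a known correlated prior, short menus can lose an unbounded factor \cite{BCKW10,HN19}, and Dughmi, Han and Nisan \cite{DHN14} prove that approximately optimal mechanisms can require exponentially many bits. A general correlated prior itself takes exponentially many bits to describe. Here the whole instance has a short description, so no counting argument can give Theorem~\ref{thm:intro-succinct}. By Theorem~\ref{thm:space}, a complexity assumption is in fact necessary.

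\subsection{Other Related Work}

Our instances use the widely separated value scales of \cite{BFGLT20}, with one item per scale and with edges encoded by values at higher scales. Bounding revenue by increments of the buyer's utility between scales follows \cite{BCKW10,HN19}. Our use of submartingales is related to the convex order in the duality theory of \cite{DDT17}. Lemma~\ref{lem:round} is a version of the discounting argument attributed to Nisan \cite{BBHM05,MP17}.

PSPACE-hardness of approximation for stochastic problems goes back to Condon, Feigenbaum, Lund and Shor \cite{CFLS97}; see also Drucker's error-resilient debates \cite{Drucker11}. In those games the rules force every round to be played. Our prover can skip any round, coin tosses included, so we need a different proof system. We build it from the arithmetization behind $\mathrm{IP}=\PSPACE$ \cite{LFKN92,Shamir92,Shen92} and from PCPs of proximity \cite{BGHSV06,DR06}. Its rounds are connected at all distance scales, as in depth-robust graphs \cite{EGS75}, and Lemma~\ref{lem:windows} is a multiscale averaging argument in the spirit of \cite{GMR08,Drucker12}. We pass from proofs to graphs as in \cite{FGLSS96}, and symmetrize the graph by the shifting method of \cite{LY94,KLS00}. Copying vertices to dilute the cost of leftover edges is an idea from reductions to biclique cover \cite{Simon90}.

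\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

\paragraph{Problem instance.}
An instance consists of marginals $F_1,\dots,F_n$. Each is an explicit list of nonnegative rational values with rational probabilities. Let $V_i$ be the support of $F_i$, let $V=V_1\times\dots\times V_n$, and let $v_{\max}$ be the largest value. A distribution on $V$ is \emph{compatible} if its marginals are $F_1,\dots,F_n$.

\paragraph{Mechanisms.}
A \emph{lottery} is a vector $x\in\mathbb R^n_{\ge0}$ with $\|x\|_1\le1$. A \emph{menu} $\cM$ is a finite set of \emph{entries} $(x,p)$, each a lottery with a price $p\ge0$, that includes the null entry $(0,0)$. A buyer with values $v$ chooses an entry that maximizes $x\cdot v-p$, breaking ties toward higher prices. We write $\pay_\cM(v)$ for the price that he pays. By the taxation principle, menus capture all incentive-compatible and individually rational mechanisms on $V$.\footnote{Negative prices do not help. If the lowest price is negative, raise all prices equally until it is zero.}

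\subsection{The Max-Min Mechanism Problem}

\paragraph{Objective.}
The seller chooses a menu, and an Adversary then chooses a compatible distribution. Let
\[
R(\cM)=\min_{\text{compatible }F}\ \E_{v\sim F}[\pay_\cM(v)],\qquad R^*=\max_{\cM}R(\cM).
\]
Unlike in \cite{BFGLT20}, the maximum ranges over all menus.

\paragraph{Targets.}
A \emph{target} is a function $\lambda(v)=\sum_i\lambda_i(v_i)$ on $V$. Its \emph{value} is $\sum_i\E_{F_i}[\lambda_i]$. A menu \emph{meets} $\lambda$ if $\pay_\cM(v)\ge\lambda(v)$ for all $v\in V$. Linear programming duality gives the following, as in \cite{GL18}.

\begin{fact}\label{fact:dual}
$R(\cM)$ is the largest value of a target that $\cM$ meets. Some optimal target has bit length polynomial in the input length and in the largest bit length of a price in $\cM$.
\end{fact}

The bound on the bit length holds because the program for $\lambda$ has $\sum_i|V_i|$ variables and a $0/1$ constraint matrix. Optimizing jointly over $\lambda$ and a direct mechanism on $V$ is again a linear program, so the maximum defining $R^*$ is attained.

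\paragraph{Rounding.}
A menu can be perturbed at little cost if its prices are discounted as well. The proof is in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $0<a\le b<1$ and $\eta,\zeta\ge0$. Form $\widetilde\cM$ by replacing each entry $(x,p)$ of $\cM$ with an entry $(\tilde x,\tilde p)$ such that $\tilde x\le x$, $\|x-\tilde x\|_1\le\eta$ and $ap-\zeta\le\tilde p\le bp$. Then for all $v\in V$,
\[
\pay_{\widetilde\cM}(v)\ \ge\ \frac{a(1-b)\pay_\cM(v)-\eta\|v\|_\infty-\zeta}{1-a}.
\]
\end{lemma}

\section{The Seller's Optimum in Polynomial Space}\label{sec:space}

Meeting a target is a game with alternating moves. The Adversary names a buyer who ought to pay more than the price of the current entry, and the seller responds with a more expensive entry that this buyer likes at least as much.

\begin{observation}\label{obs:upsell}
A menu $\cM$ meets $\lambda$ if and only if for every $(x,p)\in\cM$ and every $v\in V$ with $\lambda(v)>p$, there is $(x',p')\in\cM$ with $p'>p$ and $x'\cdot v-p'\ge x\cdot v-p$.
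\end{observation}
\begin{proof}
If $\cM$ meets $\lambda$, take $(x',p')$ to be the entry that $v$ chooses. Conversely, if the entry that $v$ chooses had a price below $\lambda(v)$, the condition would contradict his choice.
\end{proof}

Prices rise with every move. Once they are rounded, the game has polynomial length.

\begin{theorem}\label{thm:space}
Given an instance and $\varepsilon\in(0,1)$, one can compute a number in $[(1-\varepsilon)R^*,R^*]$ in space polynomial in the input length and $1/\varepsilon$. In the same space one can decide membership in a menu $\cM_\varepsilon$ with $R(\cM_\varepsilon)\ge(1-\varepsilon)R^*$, whose entries have polynomial bit length.
\end{theorem}
\begin{proof}
Let $R_0\le R^*$ be the best revenue from pricing a single item. We may assume that $R_0>0$, as otherwise all values are zero. Let $\delta=\varepsilon/3$, $\zeta=\delta^2R_0/2$ and $\eta=\zeta/v_{\max}$. Let $\mathcal P$ consist of $0$ and of those numbers $v_{\max}(1-\delta^2)^k$, $k\ge0$, that are at least $\zeta$. Call an entry \emph{rounded} if its price is in $\mathcal P$ and its probabilities are multiples of the largest power of $1/2$ below $\eta/n$. The set $\mathcal P$ has polynomial size, and rounded entries have polynomial bit length.

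Take an optimal menu and delete the entries priced above $v_{\max}$, which no one buys. Round each lottery down, and replace each price $p$ by the largest member of $\mathcal P$ that is at most $(1-\delta)p$. Lemma~\ref{lem:round} applies with $a=1-\delta-\delta^2$ and $b=1-\delta$. It shows that the new menu guarantees at least $(1-2\delta)R^*-\delta R_0\ge(1-\varepsilon)R^*$.

Now fix a target $\lambda$. By downward induction on the price, call a rounded entry $(x,p)$ \emph{safe} if for every $v\in V$ with $\lambda(v)>p$ there is a safe entry $(x',p')$ with $p'>p$ and $x'\cdot v-p'\ge x\cdot v-p$. If a menu of rounded entries meets $\lambda$, then Observation~\ref{obs:upsell} and downward induction show that all of its entries are safe, including the null entry. Conversely, if the null entry is safe, then the safe entries form a menu that meets $\lambda$.

The recursion that defines safety has depth at most $|\mathcal P|$, so it can be evaluated in polynomial space. Enumerate all targets of the bit length given by Fact~\ref{fact:dual}. Among those for which the null entry is safe, take the first one of largest value. Output its value, and let $\cM_\varepsilon$ be its set of safe entries.
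\end{proof}

\section{Layered Instances and the Adversary's Walks}\label{sec:layered}

In this section we introduce a family of instances in which $R^*$ is controlled from both sides by a random process. The hardness proof will then deal only with this process.

\paragraph{Layered instances.}
A \emph{layered instance} is given by a graph on $[n]$, a partition of $[n]$ into intervals called \emph{blocks}, and an integer $2\le D\le n$. Each $j\in[n]$ names both an item and a \emph{layer} of values. Item $i$ is \emph{allowed} at layer $j$ if $i=j$, or if $i<j$ and $i$ is adjacent to $j$. Its \emph{height} there is
\[
c_{ij}=\begin{cases}1/D&\text{if $i$ and $j$ are in the same block,}\\ 1&\text{otherwise.}\end{cases}
\]
Let $H=3n$. For each layer $j$ at which $i$ is allowed, $F_i$ takes the value $c_{ij}H^j$ with probability $H^{-j}$, and we say that this value lies in layer $j$. With the remaining probability $F_i$ takes the value $0$. Note that $\sum_i\E[v_i]\le n^2$.

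\paragraph{States and walks.}
A \emph{state} is a pair $(j,w)$, where $w_i\in\{0,c_{ij}\}$ if $i$ is allowed at layer $j$, and $w_i=0$ otherwise. It represents the valuation profile $H^jw$. Item $i$ is \emph{present} if $w_i>0$. The state is \emph{paying} if item $j$ is present. We add a \emph{terminal state} $(n+1,\mathbf 1)$, which lies outside every block and has all items present at height $1$.

\begin{definition}
A \emph{walk} is a random sequence of states $(j_1,w^1),\dots,(j_{L+1},w^{L+1})$ with $j_1<\dots<j_{L+1}=n+1$. Its length $L$ may be random. The \emph{deficit} at its $k$th state, for $k\le L$, is
\[
\Delta_k=\max_i\Bigl(w^k_i-\E\bigl[w_i^{k+1}\mid\text{the first $k$ states}\bigr]\Bigr)^+,
\]
and $\Delta=\sum_{k\le L}\Delta_k$. The walk is \emph{fair} if $\Delta=0$ always. It is \emph{paying} if all of its nonterminal states are paying.
\end{definition}

A walk is fair when the height of every item is a submartingale. An item at height $1$ must then stay present forever. An item at height $1/D$ can be discarded at the end of its block, but only through a gamble that keeps it with probability at least $1/D$.

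We begin with an upper bound on $R^*$. Along a fair walk, whatever is sold at one layer cannibalizes the later layers, so the whole walk yields only constant revenue.

\begin{lemma}\label{lem:adversary}
Suppose that there are $J$ fair walks with the following property: whenever $i$ is allowed at $j$, their probabilities of visiting layer $j$ with item $i$ present sum to exactly $1$. Then $R^*\le\frac32J$.
\end{lemma}
\begin{proof}
For each nonterminal state $(j,w)$ with $w\ne0$, give the profile $H^jw$ a probability of $H^{-j}$ times the sum of the walks' probabilities of visiting $(j,w)$. These probabilities total at most $n\sum_jH^{-j}\le1$. Put the rest on the zero profile. By assumption, the resulting distribution is compatible.

Fix a menu $\cM$, and let $U_j(w)=\max_{(x,p)\in\cM}(x\cdot w-p/H^j)$ for $w\in[0,1]^n$. This function takes values in $[0,1]$, is convex and nondecreasing in $w$, and is nondecreasing in $j$. Evaluating $U_{j+1}$ at the entry chosen by the profile $H^jw$ gives
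\[
U_{j+1}(w)-U_j(w)\ \ge\ (1-1/H)\,H^{-j}\pay_\cM(H^jw).
\]
In a fair walk, monotonicity and Jensen's inequality give
\[
\E\bigl[U_{j_{k+1}}(w^{k+1})\mid\text{the first $k$ states}\bigr]\ \ge\ U_{j_k+1}(w^k).
\]
Summing over $k$ and telescoping,
\[
(1-1/H)\,\E\sum_{k\le L}H^{-j_k}\pay_\cM(H^{j_k}w^k)\ \le\ U_{n+1}(\mathbf 1)\ \le\ 1.
\]
Each walk therefore contributes at most $H/(H-1)\le\frac32$ to the expected revenue.
\end{proof}

We next prove a lower bound. If every long paying walk is far from fair, then the seller can earn revenue from all layers at once.

\begin{lemma}\label{lem:seller}
Let $B,\Lambda\ge0$ be such that $\E[L]\le B+\Lambda\,\E[\Delta]$ for every paying walk. Let $\omega$ be the size of the largest clique contained in a block, and let $W=B+2\Lambda+D\omega+1$. If $W\le n$, then $R^*\ge n/(4W)$.
\end{lemma}
\begin{proof}
\emph{A potential.} Let $P=0$ at the terminal state. For paying states, define by backward induction
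\[
P(j,w)=1+\max_\nu\Bigl\{\E_\nu[P(j',w')]-\Lambda\max_i\bigl(w_i-\E_\nu[w'_i]\bigr)^+\Bigr\},
\]
where $\nu$ ranges over distributions on the paying or terminal states $(j',w')$ with $j'>j$. The walk that starts at $(j,w)$ and follows the maximizers has $\E[L-\Lambda\Delta]=P(j,w)$. Moving directly to the terminal state has no deficit. Hence $1\le P(j,w)\le B$.

The subtracted term equals the maximum of $z\cdot(w-\E_\nu[w'])$ over $z\ge0$ with $\|z\|_1\le\Lambda$. By the minimax theorem there is one such vector $z^{j,w}$ for which
\begin{equation}\label{eq:hedge}
1+P(j',w')+z^{j,w}\cdot(w'-w)\ \le\ P(j,w)\qquad\text{for all paying states $(j',w')$ with $j'>j$.}
\end{equation}

\emph{The lotteries.} Let $X_0=\{0\}$. For $j\ge1$, let $X_j$ consist of the following vectors.
\begin{enumerate}
\item[(A)] For each paying state $(j,w)$ with an item at height $1$, fix such an item $i$ and take $x^{j,w}=z^{j,w}+\beta e_i$, where $\beta$ is determined by $x^{j,w}\cdot w=W-\Lambda-P(j,w)$.
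\item[(B)] Take all vectors $z+D\mathbf 1_S$, where $S\subseteq[j]$ is a clique in the block of $j$, and $z$ is obtained from one of the vectors $z^{j',w'}$ by setting any subset of its coordinates to zero.
\end{enumerate}
In (A) we have $0\le\beta\le W-\Lambda$. Vectors of type (B) have $\ell_1$ norm at most $\Lambda+D\omega$. So each $X_j$ is finite, and $x/W$ is a lottery for every $x\in X_j$.

We claim that for every paying state $(j,w)$ and every $x\in X_{j_0}$ with $j_0<j$,
\begin{equation}\label{eq:upsell}
\text{there is $x'\in X_j$ with }x'\cdot w\ge x\cdot w+1 .
\end{equation}
Suppose first that $w$ has an item at height $1$, and take $x'=x^{j,w}$. If $x$ is zero or of type (B), then $x\cdot w\le\Lambda+D\omega\le x'\cdot w-1$. Otherwise $x=x^{j_0,w^0}=z+\beta e_i$, with $z=z^{j_0,w^0}$ and $w^0_i=1\ge w_i$. By \eqref{eq:hedge},
\[
x\cdot w\ \le\ x\cdot w^0+z\cdot(w-w^0)\ \le\ W-\Lambda-P(j,w)-1\ =\ x'\cdot w-1 .
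\]
Suppose next that no item has height $1$, so that all present items belong to the block of $j$. Form $x'$ by setting the coordinates of $x$ at absent items to zero and adding $De_j$. Then $x'\cdot w=x\cdot w+1$. If $x$ has type (A), its item $i$ belongs to an earlier block and is absent, so the term $\beta e_i$ disappears. If $x$ has type (B), the present members of $S$ are adjacent to $j$. In all cases $x'$ has type (B). This proves \eqref{eq:upsell}.

\emph{The revenue.} For each $j\ge1$ and $x\in X_j$, offer the lottery $x/W$ at the price $p_j=H^j/(2W)$. Consider the event that $v_j$ lies in layer $j$ and no value lies in a higher layer. These $n$ events are disjoint. Under any compatible distribution, the $j$th has probability at least $H^{-j}(1-\frac n{H-1})\ge H^{-j}/2$.

In this event $v=H^jw+v'$, where $(j,w)$ is a paying state and $0\le v'_i\le H^{j-1}$ for all $i$. An entry that comes from $x\in X_{j_0}$ with $j_0<j$ has utility at most $H^j\,x\cdot w/W+H^{j-1}$. The entry given by \eqref{eq:upsell} has utility at least $H^j\,x\cdot w/W+H^j/(2W)$, which is strictly larger because $H>2W$. So the buyer pays at least $p_j$. The revenue is at least $\sum_jp_jH^{-j}/2=n/(4W)$.
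\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

We reduce from the PSPACE-complete problem of deciding whether a quantified Boolean formula is true.

\begin{theorem}\label{thm:hard}
For every constant $\alpha>1$ there is a deterministic polynomial-time algorithm that maps a quantified Boolean formula $\Phi$ to a layered instance and a number $\tau\ge1$, such that $R^*\le\tau$ if $\Phi$ is true and $R^*\ge\alpha\tau$ if $\Phi$ is false.
\end{theorem}

Together with Theorem~\ref{thm:space}, this proves Theorem~\ref{thm:intro-main}.

\subsection{Proof Outline}

The Adversary acts as the prover in an interactive proof that $\Phi$ is true. Each layer stands for a few symbols of the transcript. A paying walk that visits the layer picks up its item, and as long as the item is present the walk can visit only layers that agree with it. This commits the prover to what he has said.

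Each item also carries a bet on one random digit in $[D]$. Within a block, the honest walk picks up the bets on all $D$ outcomes, each at height $1/D$. It then draws the digit, keeps the winning bets at height $1$, and discards the others. This is fair precisely because the digit is uniform.

There are two difficulties. First, a walk may skip layers. To obtain a large gap, we must catch a prover who carries out only a small fraction of the protocol, and who chooses this fraction adaptively. Section~\ref{sec:system} gives a protocol in which any round can continue any earlier round, so that the rounds that are played still make progress. Second, Lemma~\ref{lem:adversary} requires the honest walks to match the marginals exactly, although the reduction does not know the honest proof. We arrange this by shifting and copying the items.

Throughout the section, $D\ge108\alpha$ is a fixed power of two and $\delta=1/D^2$. Constants and degrees of polynomial bounds may depend on $\alpha$. By padding, we assume that $\Phi$ is sufficiently long.

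\subsection{A Proof System That Tolerates Skipping}\label{sec:system}

\paragraph{Arithmetization.}
We use the following form of the proof that $\mathrm{IP}=\PSPACE$.

\begin{fact}[\cite{Shamir92,Shen92}]\label{fact:arith}
From $\Phi$ one can efficiently compute an integer $|\Phi|\le d\le\mathrm{poly}(|\Phi|)$ such that over any finite field $\FF$ there are polynomials $f_0,\dots,f_d$ in $d$ variables, of total degree at most $d$, with the following properties.
\begin{enumerate}
\item The polynomial $f_0$ can be evaluated in polynomial time.
\item For $\ell\ge1$ we have $f_\ell(z)=\psi_\ell\bigl(z,f_{\ell-1}(z'),f_{\ell-1}(z'')\bigr)$. Here the points $z',z''$ can be computed from $\ell$ and $z$, and $\psi_\ell$ can be evaluated, in polynomial time.
\item The polynomial $f_d$ is the constant $1$ if $\Phi$ is true, and the constant $0$ if $\Phi$ is false.
\end{enumerate}
\end{fact}

Let $\kappa=\lceil200\,\delta^{-2}\ln(d+2)\rceil$ and $T=2^\kappa$, so that $d\le T\le\mathrm{poly}(d)$. The protocol has \emph{rounds} $t=0,\dots,T-1$. In each round the prover sends a message, and then a random \emph{coin} of $m=T$ digits is drawn. We identify $[D]^m$ with the field $\FF$ of order $D^m$, which can be constructed in deterministic polynomial time \cite{Shoup90}. Fix $2T$ distinct elements $\xi'_s,\xi''_s\in\FF$, two for each round $s$.

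\paragraph{Messages and links.}
A \emph{message} $\mu$ specifies, for each level $\ell=0,\dots,d$, a curve $\Gamma^\mu_\ell:\FF\to\FF^d$ of degree less than $2T$ and a univariate polynomial $\hat f^\mu_\ell$ of degree at most $2Td$. We require $\hat f^\mu_d=1$. The message is \emph{wrong at level $\ell$} if $\hat f^\mu_\ell\ne f_\ell\circ\Gamma^\mu_\ell$.

For messages $\mu,\mu'$ and $r\in\FF$, the triple $(\mu,r,\mu')$ is an \emph{$s$-link} if $\hat f^\mu_0(r)=f_0(\Gamma^\mu_0(r))$ and, for every $\ell\ge1$, the point $z=\Gamma^\mu_\ell(r)$ satisfies
\[
\Gamma^{\mu'}_{\ell-1}(\xi'_s)=z',\qquad \Gamma^{\mu'}_{\ell-1}(\xi''_s)=z'',\qquad
\hat f^\mu_\ell(r)=\psi_\ell\bigl(z,\hat f^{\mu'}_{\ell-1}(\xi'_s),\hat f^{\mu'}_{\ell-1}(\xi''_s)\bigr).
\]
This can be checked in polynomial time. If $\Phi$ is false, every message is wrong at level $d$. In that case let $\rank(\mu)$ be the lowest level $\ell$ at which $\mu$ is wrong, and let $\Bad(\mu)$ be the set of roots of $\hat f^\mu_\ell-f_\ell\circ\Gamma^\mu_\ell$ for this $\ell$. Thus $|\Bad(\mu)|\le2Td$.

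\begin{lemma}\label{lem:links}
If $\Phi$ is true, then for any coins $r_0,\dots,r_{T-1}$ there are messages $\mu_t$, each depending only on $r_0,\dots,r_{t-1}$, such that $(\mu_s,r_s,\mu_t)$ is an $s$-link for all $s<t$. If $\Phi$ is false, then every $s$-link $(\mu,r,\mu')$ with $r\notin\Bad(\mu)$ has $\rank(\mu')<\rank(\mu)$.
\end{lemma}
\begin{proof}
For the first part, the earlier rounds prescribe at most $2t$ points on each curve of $\mu_t$. Interpolate them, and let $\hat f_\ell=f_\ell\circ\Gamma_\ell$ at every level.

For the second part, let $\ell=\rank(\mu)$, so that $\hat f^\mu_\ell(r)\ne f_\ell(\Gamma^\mu_\ell(r))$. The definition of a link excludes $\ell=0$. If $\mu'$ were not wrong at level $\ell-1$, the link equations and Fact~\ref{fact:arith} would give $\hat f^\mu_\ell(r)=f_\ell(\Gamma^\mu_\ell(r))$.
\end{proof}

\paragraph{Local tests.}
Let $\Sigma=[D]\cup\{\bot\}$. We test links using PCPs of proximity. The version for the alphabet $\Sigma$ follows from the Boolean one by writing symbols in binary.

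\begin{fact}[\cite{BGHSV06,DR06}]\label{fact:pcpp}
There are a constant $\theta\in(0,1)$ and a polynomial-time algorithm that, given a circuit recognizing a set $\mathcal S$ of strings of a fixed length over $\Sigma$, outputs a list of tests. Each test reads a constant number of symbols from the string and from an auxiliary string over $\Sigma$. Every member of $\mathcal S$ passes all tests with some auxiliary string. If a string, with any auxiliary string, fails less than a $\theta$ fraction of the tests, then it differs from some member of $\mathcal S$ in less than a $\delta/3$ fraction of its positions.
\end{fact}

Let $\Enc$ encode messages by a binary linear code of polynomial length $N$ and relative distance at least $1/4$, such as a Reed--Solomon code concatenated with a Hadamard code. We regard bits as symbols of $\Sigma$. By repeating the codeword, we may assume that $m$ divides $N$.

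A \emph{transcript} assigns symbols to the variables in strings $\msg_t\in\Sigma^N$, $\coin_t\in\Sigma^m$ and $\aux_{s,t}$, for all rounds $t$ and all $s<t$. The \emph{tests of the pair $(s,t)$} are those that Fact~\ref{fact:pcpp} gives for the set
\[
\bigl\{(\Enc(\mu),\ r\text{ repeated $N/m$ times},\ \Enc(\mu')) : (\mu,r,\mu')\text{ is an $s$-link}\bigr\}.
\]
They are applied to the string $(\msg_s,\ \coin_s\text{ repeated},\ \msg_t)$, with auxiliary string $\aux_{s,t}$. By repeating tests and halving $\theta$, we may assume that all pairs have equally many tests.

\paragraph{Which pairs are tested.}
Write $t$ with $\kappa$ bits, most significant first. A random \emph{reference} of $t$ is drawn as follows. Choose $k\in[\kappa]$ uniformly. If the $k$th bit of $t$ is $0$, there is no reference. Otherwise the reference is a uniformly random round $s$ that agrees with $t$ in its first $k-1$ bits and whose $k$th bit is $0$. Note that $s<t$.

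The next lemma, proved in Appendix~\ref{app:windows}, says that few rounds can have a lower rank than almost all of their references.

\begin{lemma}\label{lem:windows}
Give each round an arbitrary rank in $\{0,\dots,d+1\}$. For all but at most $\delta T$ rounds $t$, with probability at least $\delta/80$ the reference of $t$ exists and its rank is at most the rank of $t$.
\end{lemma}

\paragraph{Questions and answers.}
A random \emph{probe} for round $t$ reads a uniformly random position of $\msg_t$. It also draws a reference $s$ of $t$ and, if there is one, performs a uniformly random test of the pair $(s,t)$. The probe fails if this test fails. Allowing repetitions, the probe is uniform over a list of polynomial length, and this length is the same for all $t$.

Fix a constant $K$ with
\begin{equation}\label{eq:K}
(1-\theta\delta/80)^K<\delta .
\end{equation}
A \emph{question} is a $K$-tuple of entries of the list. Let $Q$ be the number of questions of a round. It is polynomial, and $\delta Q\ge2$ since $\Phi$ is long. An \emph{answer} to a question assigns symbols to the variables that its probes read, so that no probe fails. Answers in round $t$ read only coins of rounds before $t$.

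\subsection{Reduction Construction}

\paragraph{Steps and moves.}
Let $M_1=TmQD$. We use $7D^2M_1$ consecutive \emph{runs} of the protocol, each with its own variables. A \emph{step} consists of a run, a round $t$, a digit position $h\in[m]$, a question of round $t$, and a \emph{bet} in $[D]$. Steps are ordered lexicographically. There are $M_1$ steps in a run and $M=7D^2M_1^2$ steps in all.

A \emph{move} is a pair $(g,a)$ of a step $g$ and an answer $a$ to its question. Consider two moves $(g,a)$ and $(g',a')$ with $g<g'$, where $g$ has round $t$ and digit position $h$. They are \emph{consistent} if they belong to different runs, or if both of the following hold:
\begin{itemize}
\item the answers $a$ and $a'$ agree on their common variables;
\item if $a'$ assigns the variable $\coin_{t,h}$, then it assigns it the bet of $g$.
\end{itemize}

Number the moves $1,2,\dots$, and let $p$ be the least prime that exceeds both $3$ and their number. Let $G=\mathbb Z_p^3$, and map the $k$th move to $(k,k^2,k^3)\in G$. We write $\chi(g,a)$ for the image of $(g,a)$. By Newton's identities, a multiset of two moves, or of three moves, is determined by the sum of its images.

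\paragraph{The instance.}
The items are the triples $(g,y,b)$ of a step $g$, a label $y\in G$ and a copy number $b\in[M]$, in lexicographic order. Thus $n=M^2|G|$. A block consists of all items with the same run, round and digit position, so it contains $QD$ steps. Items of the same step are never adjacent. For $g<g'$, the items $(g,y,b)$ and $(g',y',b')$ are adjacent if
\begin{equation}\label{eq:edge}
y-y'=\chi(g,a)-\chi(g',a')\qquad\text{for some consistent moves $(g,a)$ and $(g',a')$.}
\end{equation}
The reduction outputs the layered instance with this graph, these blocks and the parameter $D$, together with $\tau=3n/M$. It runs in polynomial time.

The labels hide the answers of single items, but not those of cliques.

\begin{lemma}\label{lem:decode}
Each edge determines the answers $a$ and $a'$ in \eqref{eq:edge}. In a clique, all edges at a given item determine the same answer for it. Hence the items of a clique of size at least two correspond to pairwise consistent moves, and these moves do not change when the clique is enlarged.
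\end{lemma}
\begin{proof}
If $(a,a')$ and $(\tilde a,\tilde a')$ both satisfy \eqref{eq:edge}, then $\chi(g,a)+\chi(g',\tilde a')=\chi(g,\tilde a)+\chi(g',a')$. The two multisets of moves coincide. Since $g\ne g'$, we get $a=\tilde a$ and $a'=\tilde a'$.

Now take a triangle with steps $g_1,g_2,g_3$, and let $a_{kl}$ be the answer that the edge $\{k,l\}$ gives to its endpoint $k$. Summing \eqref{eq:edge} around the triangle gives
\[
\chi(g_1,a_{12})+\chi(g_2,a_{23})+\chi(g_3,a_{31})=\chi(g_1,a_{13})+\chi(g_2,a_{21})+\chi(g_3,a_{32}).
\]
The three steps are distinct, so $a_{12}=a_{13}$, $a_{23}=a_{21}$ and $a_{31}=a_{32}$.
\end{proof}

\subsection{Proof}

We first treat true formulas, for which the Adversary follows the honest proof.

\begin{lemma}\label{lem:true}
If $\Phi$ is true, then $R^*\le3n/M$.
\end{lemma}
\begin{proof}
In every run, draw all coin digits uniformly and independently. Complete them to a transcript that passes all tests, using Lemma~\ref{lem:links} and Fact~\ref{fact:pcpp}. The strings $\msg_t$ and $\aux_{s,t}$ depend only on coins of rounds before $t$. Let $a_g$ be the answer that this transcript gives at step $g$. Say that $g$ \emph{wins} if its bet equals the coin digit of its block.

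For each $y_0\in G$ and $b\in[M]$ we define an \emph{honest walk}. Let $y_g=y_0+\chi(g,a_g)$. At each step $g$ the walk visits the layer $(g,y_g,b)$. The item of this layer is present. So are all items $(g',y_{g'},b')$, $b'\in[M]$, for which $g'<g$ and $g'$ either wins or is in the block of $g$. No other item is present. The moves $(g',a_{g'})$ and $(g,a_g)$ are consistent, so these items are allowed.

The walk is fair. An item at height $1$ stays present, and an item at height $1/D$ stays present until its block ends. The states up to the end of a block depend only on the digits of earlier blocks. Given these states, each present item of the block therefore rises to height $1$ with probability $1/D$, or with probability $1$ if the next state is terminal.

Fix a layer $j=(g,y,b)$. For any outcome of the coins, exactly one $y_0$ gives $y_g=y$. So the probabilities that the honest walks visit $j$ sum to $1$, and item $j$ is present at each such visit. For an item $i\ne j$ allowed at $j$, the probabilities of visiting $j$ with $i$ present sum to a number $\sigma(i,g,y)\in[0,1]$ that does not depend on $b$.

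For each pair $(g,y)$ we add a \emph{filler walk}. The $M$ layers $(g,y,1),\dots,(g,y,M)$ allow the same items of earlier steps, at the same heights. The filler walk selects each such item $i$ independently with probability $1-\sigma(i,g,y)$. It then visits these $M$ layers with exactly the selected items present, and terminates. This walk is fair as well.

The $|G|M$ honest walks and the $|G|M$ filler walks satisfy the hypothesis of Lemma~\ref{lem:adversary}. Since $|G|M=n/M$, we get $R^*\le3n/M$.
\end{proof}

From now on, assume that $\Phi$ is false and fix a paying walk. We bound its expected length one run at a time, so fix a run as well. For a block, round or run $Z$, let $\Delta(Z)$ be the sum of the deficits at the states whose layers lie in $Z$.

\paragraph{Survivors.}
An item $j$ is a \emph{survivor} if the walk visits layer $j$, and $j$ stays present up to and including the first state outside its block. Of two survivors in a block, the earlier is present when the layer of the later is visited. So the survivors of a block form a clique. In particular, each step has at most one survivor.

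The run is \emph{clean} if each of its survivors stays present in all later states of the run. In a clean run, all the survivors together form a clique. A visit is a \emph{repeat} if the walk has already visited a layer of the same step.

\begin{lemma}\label{lem:survive}
The following hold.
\begin{enumerate}
\item The expected number of repeats in the run is at most $DTm+D\,\E[\Delta(\mathrm{run})]$.
\item The run fails to be clean with probability at most $M_1\,\E[\Delta(\mathrm{run})]$.
\item Let $g$ be a step of a block $Z$, and let $\cF$ be the history up to and including the first state in $Z$ or beyond it. Then
\[
\Pr[g\text{ has a survivor}\mid\cF]\ \ge\ \tfrac1D\Pr[g\text{ is visited}\mid\cF]-\E[\Delta(Z)\mid\cF].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Condition on the first $k$ states, and let $j=j_k$. The state is paying, so $w^k_j=1/D$. Let $p_{\rm rep}$ be the probability that the next visit is a repeat, and $p_{\rm out}$ the probability that the next state is outside the block. Item $j$ is absent after a repeat, because items of one step are not adjacent. Its expected next height is thus at most $(1-p_{\rm rep})/D+p_{\rm out}$, which gives $p_{\rm rep}\le Dp_{\rm out}+D\Delta_k$. Sum over the states of the run, and note that each of its $Tm$ blocks is left at most once.

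(2) At any state of the run, the survivors of its earlier blocks are known, and there are at most $M_1$ of them. Each one that is still present has height $1$, so it is absent from the next state with conditional probability at most $\Delta_k$. Take a union bound.

(3) Let $j$ be the first layer of $g$ that is visited. From that visit on, follow the height of item $j$ until the item is absent or the walk leaves $Z$. The height starts at $1/D$. It ends at $1$ if $j$ is a survivor, and at $0$ otherwise. In each transition its conditional expectation falls by at most the current deficit. Summing over the transitions and taking expectations given $\cF$ proves the claim.
\end{proof}

\paragraph{Good rounds.}
A block is \emph{heavy} if its survivors involve at least $\delta Q$ different questions. Suppose that round $t$ has a heavy block, and consider the first one. By Lemma~\ref{lem:decode}, its survivors have consistent answers. These answers assign symbols to some fraction $\varrho$ of the positions of $\msg_t$. All $K$ probes of each of their questions read such positions, so $\varrho^K\ge\delta$. By \eqref{eq:K}, $\varrho>79/80$.

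At most one codeword agrees with this partial assignment in more than $7N/8$ positions. If such a codeword exists and encodes a message, call that message $\mu_t$. Otherwise let $\mu_t$ be a fixed default message. Note that $\mu_t$ is known as soon as the walk has left this block.

\begin{definition}
Round $t$ is \emph{good} if it has a heavy block and the following holds for every $\rho\in\Bad(\mu_t)\subseteq[D]^m$: for at least $\delta m$ positions $h$, the $h$th block of the round has a survivor whose bet differs from $\rho_h$.
\end{definition}

In a good round, the prover is committed both to a message and to a coin that does not help him. The next two lemmas show that a clean run has few good rounds, and that a nearly fair walk cannot visit much of a round without a substantial chance of making it good.

\begin{lemma}\label{lem:few-good}
A clean run has at most $\delta T$ good rounds.
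\end{lemma}
\begin{proof}
We may assume that some round is good. The survivors of the run form a clique, so by Lemma~\ref{lem:decode} they correspond to pairwise consistent moves. Let the transcript be the union of their answers, with $\bot$ assigned to all remaining variables.

If the $h$th block of round $s$ has a survivor, then $\coin_{s,h}$ is either $\bot$ or the bet of that survivor. Indeed, only answers of later rounds assign this variable, and they are consistent with the survivor. So if $s$ is good, then $\coin_s$ differs from every member of $\Bad(\mu_s)$ in at least $\delta m$ positions.

Let $s<t$ be good rounds, and suppose that the transcript fails less than a $\theta$ fraction of the tests of $(s,t)$. By Fact~\ref{fact:pcpp}, there is an $s$-link $(\mu,r,\mu')$ such that $\Enc(\mu)$, $r$ and $\Enc(\mu')$ differ from $\msg_s$, $\coin_s$ and $\msg_t$, respectively, in less than a $\delta$ fraction of their positions. Since $79/80-\delta>7/8$, we have $\mu=\mu_s$ and $\mu'=\mu_t$. By the previous paragraph, $r\notin\Bad(\mu_s)$. Lemma~\ref{lem:links} now gives $\rank(\mu_t)<\rank(\mu_s)$.

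Give each good round $t$ the rank of $\mu_t$, and give every other round the rank $d+1$. We have shown that if $t$ is good and $s<t$ has rank at most that of $t$, then at least a $\theta$ fraction of the tests of $(s,t)$ fail.

Suppose that some good round $t$ is not one of the at most $\delta T$ exceptions in Lemma~\ref{lem:windows}. Then a probe for $t$ fails with probability at least $\theta\delta/80$. By \eqref{eq:K}, fewer than $\delta Q$ questions of round $t$ have no failing probe. But round $t$ has a heavy block, and the transcript extends the answers of its survivors. So at least $\delta Q$ questions have no failing probe, a contradiction.
\end{proof}

\begin{lemma}\label{lem:round-bound}
The expected number of steps of round $t$ that the walk visits is at most
\[
mQD\Bigl(\frac6D+D\Pr[t\text{ is good}]\Bigr)+QD^2\,\E[\Delta(\mathrm{round}\ t)].
\]
\end{lemma}
\begin{proof}
Let $Z_1,\dots,Z_m$ be the blocks of the round. Let $\cF_h$ be the history up to and including the first state in $Z_h$ or beyond it, and let $\cF_{m+1}$ extend to the first state beyond the round. The survivors of $Z_h$ are determined by $\cF_{h+1}$. Let $\phi_h\in[0,1]$ be the expected fraction of the $QD$ steps of $Z_h$ that are visited, given $\cF_h$, and put
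\[
\gamma_h=\frac{\phi_h-1/D}{D}-\E[\Delta(Z_h)\mid\cF_h]\ \le\ 1 .
\]

We apply Lemma~\ref{lem:survive}(3) in two ways. First, sum it over all steps of $Z_h$. A block has at most $QD$ survivors, and at most $\delta QD$ if it is not heavy. Therefore
\begin{equation}\label{eq:heavy}
\Pr[Z_h\text{ is heavy}\mid\cF_h]\ \ge\ \gamma_h-\delta .
\end{equation}
Second, fix a digit $o\in[D]$ and sum over the steps whose bet is not $o$. This omits only $Q$ steps, so
\begin{equation}\label{eq:hit}
\Pr[Z_h\text{ has a survivor whose bet is not }o\mid\cF_h]\ \ge\ \gamma_h .
\end{equation}

Let $h_0$ be the index of the first heavy block, or $m$ if there is none. The event $h\le h_0$ is determined by $\cF_h$, and at most one block with $h\le h_0$ is heavy. By \eqref{eq:heavy},
\[
\E\sum_{h\le h_0}\gamma_h\ \le\ \delta m+1\ \le\ 2\delta m .
\]

Suppose that there is a heavy block, and condition on $\cF_{h_0+1}$. This fixes $\mu_t$. For $\rho\in\Bad(\mu_t)$, let $Y_\rho$ be the number of $h>h_0$ such that $Z_h$ has a survivor whose bet is not $\rho_h$. By \eqref{eq:hit} and Azuma's inequality,
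\[
Y_\rho\ \ge\ \sum_{h>h_0}\gamma_h-\delta m
\]
except with probability $e^{-\delta^2m/2}$. This holds for all $\rho\in\Bad(\mu_t)$ simultaneously except with probability $2Td\,e^{-\delta^2m/2}\le\delta$, since $m=T\ge d$ is large.

Outside this exceptional event, if the round is not good then some $Y_\rho$ is below $\delta m$, and so $\sum_{h>h_0}\gamma_h\le2\delta m$. If there is no heavy block, the sum is empty. In all cases it is at most $m$. Hence
\[
\E\sum_{h>h_0}\gamma_h\ \le\ 3\delta m+m\Pr[t\text{ is good}].
\]

The expected number of visited steps is $QD\,\E\sum_h\phi_h$, and $\phi_h=1/D+D\gamma_h+D\,\E[\Delta(Z_h)\mid\cF_h]$. Substituting the two bounds and using $\delta=1/D^2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
If $\Phi$ is true, then $R^*\le\tau$ by Lemma~\ref{lem:true}. Let $\Phi$ be false, and consider a paying walk. By Lemmas~\ref{lem:few-good} and~\ref{lem:survive}(2), the expected number of good rounds in a run is at most $\delta T+TM_1\E[\Delta(\mathrm{run})]$. Sum Lemma~\ref{lem:round-bound} over the rounds, recalling that $M_1=TmQD$. The expected number of visited steps in the run is at most
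\[
\frac{7M_1}D+\bigl(DM_1^2+QD^2\bigr)\E[\Delta(\mathrm{run})].
\]
Add the repeats from Lemma~\ref{lem:survive}(1), using $DTm=M_1/Q\le M_1/D$, and sum over the runs. This gives
\[
\E[L]\ \le\ \frac{8M}D+3DM_1^2\,\E[\Delta].
\]
Apply Lemma~\ref{lem:seller} with $B=8M/D$ and $\Lambda=3DM_1^2$. A clique has at most one item per step, so $\omega\le QD$. Since $M=7D^2M_1^2$,
\[
W\ \le\ \frac{8M}D+7DM_1^2\ =\ \frac{9M}D\ \le\ n .
\]
Therefore
\[
R^*\ \ge\ \frac n{4W}\ \ge\ \frac{Dn}{36M}\ =\ \frac D{108}\,\tau\ \ge\ \alpha\tau .\qedhere
\]
\end{proof}

\section{Simple Mechanisms}\label{sec:simple}

\subsection{Lower Bound for a Single Message}

\begin{definition}
A \emph{circuit mechanism} is a Boolean circuit $C$ that takes a message $e$ from the buyer and a string of random bits. It outputs an item, or no item, together with a nonnegative payment written in binary. Its menu $\cM_C$ consists of the null entry and of the pairs $(x_e,p_e)$, where $x_e$ and $p_e$ are the allocation probabilities and the expected payment on message $e$.
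\end{definition}

\begin{theorem}\label{thm:succinct}
Suppose that for some constant $\alpha\ge1$, every instance has a circuit mechanism $C$ with $R(\cM_C)\ge R^*/\alpha$ whose size is bounded by a fixed polynomial in the input length. Then $\PSPACE=\PH$.
\end{theorem}
\begin{proof}
Given $\Phi$, apply Theorem~\ref{thm:hard} with the ratio $12\alpha$. We show that a good circuit certifies, within $\PH$, that $\Phi$ is false.

Up to a power of two, each coordinate of $(x_e,p_e)$ is a $\#\mathrm P$ function of $(C,e)$. Stockmeyer \cite{Stockmeyer85} showed that any $\#\mathrm P$ function can be approximated within a factor of $1+1/\mathrm{poly}$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. Let $\eta=1/(2n^2)$. With this oracle we can thus compute from $(C,e)$ an entry $(\tilde x_e,\tilde p_e)$ such that
\[
(1-\eta)x_e\le\tilde x_e\le x_e\qquad\text{and}\qquad p_e/4\le\tilde p_e\le p_e/2 .
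\]
Let $\widetilde\cM_C$ consist of these entries and the null entry. Under every compatible distribution, $\E\|v\|_\infty\le\sum_i\E[v_i]\le n^2$. Lemma~\ref{lem:round}, with $a=1/4$, $b=1/2$ and $\zeta=0$, gives
\[
R(\widetilde\cM_C)\ \ge\ R(\cM_C)/6-2/3 .
\]

If $\Phi$ is false, then by assumption some circuit of polynomial size has $R(\cM_C)\ge12\tau$. For this circuit $R(\widetilde\cM_C)\ge2\tau-2/3>\tau$. If $\Phi$ is true, then $R(\widetilde\cM_C)\le R^*\le\tau$ for every circuit.

By Fact~\ref{fact:dual}, $\Phi$ is therefore false if and only if there exist a circuit $C$ and a target $\lambda$, both of polynomial size, such that $\lambda$ has value above $\tau$ and $\widetilde\cM_C$ meets $\lambda$. By Observation~\ref{obs:upsell}, the last condition is a $\forall\exists$ statement about a predicate that is computable in polynomial time with a $\Sigma_2^p$ oracle. This places a PSPACE-complete language in $\Sigma_5^p$.
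\end{proof}

\subsection{Near-Optimal Revenue with Interaction}

The seller cannot efficiently decide what is on the menu $\cM_\varepsilon$, but she can ask the buyer to prove it.

\begin{proposition}\label{prop:interactive}
There is an interactive randomized selling procedure, running in time polynomial in the input length and $1/\varepsilon$, that earns at least $(1-\varepsilon)R^*$ under every compatible distribution. Here the buyer is computationally unbounded, maximizes his expected utility, and breaks ties toward higher payments. He may decline to participate, but once he participates he can be fined.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:space} and $\mathrm{IP}=\PSPACE$ \cite{Shamir92}, membership in $\cM_\varepsilon$ has an interactive proof with a polynomial-time verifier, perfect completeness and soundness error at most $1/2$. A participating buyer names a rounded entry and tries to prove that it belongs to $\cM_\varepsilon$. If the seller accepts the proof, she sells him the entry. Otherwise he receives nothing and pays a fine of $v_{\max}+1$.

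Naming an entry outside $\cM_\varepsilon$ has negative expected utility, so it is worse than declining. For an entry in $\cM_\varepsilon$, acceptance is better than rejection, and the buyer can ensure acceptance. He therefore chooses exactly as he would from the menu $\cM_\varepsilon$.
\end{proof}

\appendix

\section{Proof Omitted from Section \ref{sec:prelim}}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Suppose that $v$ chooses $(x,p)$ from $\cM$. Suppose that from $\widetilde\cM$ he chooses $(\tilde y,\tilde q)$, which replaced $(y,q)$. Then $x\cdot v-p\ge y\cdot v-q$, and
\[
y\cdot v-\tilde q\ \ge\ \tilde y\cdot v-\tilde q\ \ge\ \tilde x\cdot v-\tilde p\ \ge\ x\cdot v-\eta\|v\|_\infty-\tilde p .
\]
Adding the two inequalities gives $q-\tilde q\ge(1-b)p-\eta\|v\|_\infty$. Since $aq\le\tilde q+\zeta$,
\[
(1-a)\tilde q+\zeta\ \ge\ a(q-\tilde q)\ \ge\ a(1-b)p-\eta\|v\|_\infty .\qedhere
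\]
\end{proof}

\section{Proof Omitted from Section \ref{sec:hard}}\label{app:windows}

\begin{proof}[Proof of Lemma~\ref{lem:windows}]
Let $\eta=\delta/10$, so that $\kappa\ge2\ln(d+2)/\eta^2$. Draw a uniformly random round $t$, with bits $t_1,\dots,t_\kappa$, and let $X$ be its rank. By the chain rule for mutual information,
\[
\sum_{k=1}^\kappa I(X;t_k\mid t_1,\dots,t_{k-1})\ \le\ \ln(d+2).
\]
Fix $k$ and a prefix $t_1,\dots,t_{k-1}$. Let $\pi_0$ and $\pi_1$ be the distributions of $X$ given this prefix and given $t_k=0$ or $t_k=1$, and let $\mathrm{TV}$ be their total variation distance. Each is at distance $\mathrm{TV}/2$ from their average. By Pinsker's inequality, the mutual information given this prefix is at least $\mathrm{TV}^2/2$. Averaging over a uniform $k$ and a uniform prefix,
\[
\E[\mathrm{TV}]\ \le\ \sqrt{2\ln(d+2)/\kappa}\ \le\ \eta .
\]

When $t_k=1$, the rank of the reference drawn with index $k$ has distribution $\pi_0$. Call the pair $(t,k)$ \emph{poor} if $t_k=1$ and $\pi_0$ gives probability less than $\eta$ to the ranks that are at most the rank of $t$. For a fixed prefix, the ranks for which this happens form an initial segment. Its measure is below $\eta$ under $\pi_0$, and hence below $\eta+\mathrm{TV}$ under $\pi_1$. So a uniformly random pair $(t,k)$ is poor with probability at most $\frac12(\eta+\E[\mathrm{TV}])\le\eta$.

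By Markov's inequality, at most an $8\eta$ fraction of the rounds belong to more than $\kappa/8$ poor pairs. By Chebyshev's inequality, at most a $4/\kappa\le2\eta$ fraction of the rounds have fewer than $\kappa/4$ bits equal to $1$. This excludes at most $10\eta T=\delta T$ rounds. Every other round $t$ has at least $\kappa/8$ indices $k$ for which $t_k=1$ and $(t,k)$ is not poor. Its reference therefore exists and has rank at most that of $t$ with probability at least $\eta/8=\delta/80$.
\end{proof}

\end{document}
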